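\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
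\newcommand{\sv}{\mathbf{s}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\tr}{^{\mathsf T}}

\title{Exact Fast Karhunen--Lo\`eve Transforms\\ for All Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast factorizations of the exact Karhunen--Lo\`eve transform (KLT) have recently been found for sources with rational spectra. Their cost grows with the model order, and for a general stationary source they save only a factor of two. This paper shows that no model is needed. Every real stationary source has, at every block length $N$, an exact KLT that can be applied in $O(N\log^5N)$ arithmetic operations. The implied constant is absolute, and nothing is assumed about the spectrum. When eigenvalues repeat, the algorithm selects one orthonormal eigenbasis. For autocovariances outside a proper algebraic set, a simpler algorithm takes $O(N\log^2N)$ operations. It follows that a KLT of any stationary source can be approximated arbitrarily well in $O(N\log^2N)$ operations, with no dependence on the accuracy. The general bound extends to symmetric Toeplitz-plus-Hankel matrices and to vector sources with a fixed number of channels. All counts are per data block, in exact arithmetic, with constants precomputed from the covariance. The precomputation is not counted, and numerical stability is not claimed.
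\end{abstract}

\section{Introduction}

\subsection{Which sources have a fast KLT?}

The KLT of a source is the orthonormal eigenbasis of its covariance matrix. It is the reference transform of signal coding, but applied as a dense matrix it costs about $N^2$ operations per block. The discrete cosine transform (DCT) was introduced as a fast substitute~\cite{ANR}, and fixed substitutes have been used ever since.

Reznik~\cite{Reznik1} recently returned to the exact transform. For the AR(1) source he factored it into butterflies, half-length copies of itself, and Cauchy-structured corrections. The cost is $O(N\log^3N)$ with exact Cauchy multiplication~\cite{Gerasoulis}, and $O(N\log N)$ at fixed accuracy. Related factorizations pass through the DCT~\cite{DCTplus,Reznik2}. Thornton~\cite{Thornton} treats all rational spectra, and Reznik~\cite{Reznik3} extends the recursion to AR($p$) sources. Both obtain $O(pN\log N)$ operations at fixed accuracy for order $p$. For tridiagonal matrices, exact $O(N\log^2N)$ eigenvector transforms are known from the theory of orthogonal polynomials~\cite{DHR}.

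These KLT factorizations share one mechanism. The covariance differs from an already diagonalized matrix by a boundary term of small rank, and each unit of rank costs a Cauchy stage. By Kronecker's theorem the rank stays bounded only for rational spectra. For a general stationary source, what remains is one butterfly and a saving of a factor of two~\cite{Reznik3}.

Approximate methods go further. A Toeplitz matrix can be transformed to Cauchy-like form~\cite{GKO}, compressed to a hierarchical low-rank matrix, and then diagonalized by a superfast divide-and-conquer method~\cite{Vogel,OuXia}. The cost is nearly linear at fixed accuracy, but the ranks grow as the tolerance decreases. We know of no exact algorithm of nearly linear cost for the KLT of a general stationary source. It has thus been unclear whether an exact fast KLT is a property of finite-order models or of stationarity itself.

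\subsection{Contribution}

We show that stationarity suffices. As in~\cite{Reznik1}, the constants of an algorithm are computed offline from the covariance, and we count the exact arithmetic operations spent on each data block. In this model we prove the following.

\begin{enumerate}
\item Every real stationary source has an exact KLT of cost $O(N\log^5N)$ at every length $N\ge2$ (Theorem~\ref{thm:main}). The bound is uniform over all sources.
\item Under an explicit rank condition, which holds for almost all autocovariances, the cost is $O(N\log^2N)$ (Theorem~\ref{thm:generic}).
\item For every real stationary source and every $\varepsilon>0$, some orthogonal matrix within $\varepsilon$ of a KLT has cost $O(N\log^2N)$, independently of $\varepsilon$ (Corollary~\ref{cor:eps}).
\end{enumerate}

The structure we use is that a stationary covariance commutes, up to rank four, with the tridiagonal generator of the DCT. This lets us attach to each data block a rational function of two variables, one for each matrix. The DCT describes this function along one axis, and the KLT coefficients are read from its values at $N$ points. The function has about $N^2$ coefficients and is never formed. The algorithms work instead with $O(\log N)$ arrays, whose shapes are roughly
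\[
N\times1,\quad \tfrac N2\times2,\quad \tfrac N4\times4,\quad\dots,\quad 1\times N,
\]
and compute each array from the earlier ones by fast polynomial arithmetic.

Several ideas come from other fields. Trading degree in one variable for degree in another, by means of precomputed polynomials, is the reshaping method of Neiger, Rosenkilde, and Solomatov~\cite{NRS} for generic bivariate evaluation. Section~\ref{sec:generic} is a noncommutative version of it. Lemma~\ref{lem:jets} is a variant of the amortized evaluation of van der Hoeven and Lecerf~\cite{HL}. The matrix $\Ph$ of Section~\ref{sec:resolvent} is the determining function of operator theory~\cite{CareyPincus}, and the relations used there are an elementary form of the monad construction of vector bundles~\cite{Barth,Donaldson}. No result from the last two theories is needed.

Section~\ref{sec:prelim} fixes the model and the tools. Section~\ref{sec:resolvent} derives the basic identities. Sections~\ref{sec:generic} and~\ref{sec:general} give the generic and the general algorithm, and Section~\ref{sec:conclusions} concludes.

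\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and cost}

Matrices and vectors are boldface, and $x-\X$ stands for $x\I-\X$. A polynomial, or a matrix of polynomials, has \emph{bidegree at most} $(a,b)$ if its degree is at most $a$ in $x$ and at most $b$ in $y$. The \emph{order} of a function at a point of $\mathbb C^2$ is the lowest total degree in its Taylor expansion there.

An \emph{algorithm} for a matrix is a straight-line program of additions and multiplications by constants that multiplies every input vector by that matrix. Its \emph{cost} is the number of these operations. The program and its constants may depend on the covariance. An object is \emph{fixed} if it does not depend on the input vector. We allow complex constants, since simulating them in real arithmetic changes the cost by a constant factor. Reversing the flow graph of an algorithm gives one for the transposed matrix, with the same order of cost.

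\subsection{The source and the DCT generator}
\label{sec:source}

A block of $N\ge2$ samples of a real wide-sense stationary source has covariance $\R_N=[r_{|i-j|}]_{i,j=0}^{N-1}$. A \emph{KLT} is a real orthogonal matrix $\W_N$ whose rows are eigenvectors of $\R_N$, in order of decreasing eigenvalue. It is unique up to row signs when the eigenvalues are distinct.

Let $\T_N$ be tridiagonal, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. This is the AR(1) generator of~\cite{Reznik1} at $\rho=1$. The orthonormal DCT-II matrix $\Cb_N$ diagonalizes it, with distinct eigenvalues $2-2\cos(\pi k/N)$~\cite{Strang}. For $1\le i,j\le N-2$,
\begin{equation}
[\T_N\R_N-\R_N\T_N]_{ij}=R_{i,j-1}+R_{i,j+1}-R_{i-1,j}-R_{i+1,j}=0.
\label{eq:border}
\end{equation}
The commutator is therefore supported on two rows and two columns, and has rank at most four.

We work in the following setting, in which $r$ is a constant:
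\begin{equation}
\begin{gathered}
\X=\operatorname{diag}(\xi_0,\dots,\xi_{N-1})\ \text{with distinct real }\xi_k,\qquad \Hb\ \text{real symmetric},\\
\X\Hb-\Hb\X=\U\V,\qquad \U\in\mathbb R^{N\times r},\quad \V\in\mathbb R^{r\times N},\quad \text{no column of $\V$ is zero}.
\end{gathered}
\label{eq:setting}
\end{equation}
The last condition can always be met by appending a row without zeros to $\V$ and a zero column to $\U$. Implied constants depend only on $r$.

For a stationary source we take $\X=\Cb_N\T_N\Cb_N\tr$ and $\Hb=\Cb_N\R_N\Cb_N\tr$. The appended row is $\ub\tr=(\Cb_N\e_0)\tr$, whose entries are positive multiples of $\cos(\pi k/2N)$. Thus $r=5$. The input $\vb$ is the DCT of the data block, which costs $O(N\log N)$. It remains to compute $\wb\tr\vb$ for all $\wb$ in an orthonormal eigenbasis of $\Hb$.

\subsection{Polynomial tools}

We use the following classical bounds~\cite{GG,BiniPan}. For univariate polynomials of degree $O(n)$, multiplication by a fixed polynomial or truncated series costs $O(n\log n)$, and so does a Taylor shift. Evaluation, interpolation and Hermite interpolation at fixed nodes cost $O(n\log^2n)$. So do their transposes, and so does bringing $\sum_{k<n}c_k/(x-\xi_k)$ to a common denominator.

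A bivariate polynomial \emph{fits an $a\times b$ box} if it has degree less than $a$ in $x$ and less than $b$ in $y$. Multiplying it by a fixed polynomial that fits the same box costs $O(ab\log(2ab))$. We also need to evaluate such polynomials at arbitrary fixed points. For simple points this is done in~\cite{HL}. We include a proof that allows multiplicities.

\begin{lemma}[Bivariate evaluation]
\label{lem:jets}
Fix points $P_i\in\mathbb C^2$, not necessarily distinct, and integers $k_i\ge1$ with $\sum_ik_i^2\le n$. Let $\varphi_i(f)$ be a fixed linear combination of the Taylor coefficients of $f$ at $P_i$ of total degree less than $k_i$. If $f$ fits a given box of area at most $n$, then all $\varphi_i(f)$ can be computed at cost $O(n\log^3n)$.
\end{lemma}

\begin{proof}
Enlarge the box so that its sides are powers of two and its area is at most $4n$. All boxes below have such sides. Place the indices $i$ at the leaves of a balanced binary tree. For a node, let $\ell$ be the sum of $k_i^2$ over its leaves. Call a polynomial \emph{negligible} at the node if it has order at least $k_i$ at $P_i$ for each of these leaves. This imposes at most $\ell$ linear conditions. For each node and each box with $4\ell\le ab\le4n$, we can therefore fix a nonzero negligible $h$ of bidegree at most $(a',b')=(\lfloor a/2\rfloor,\lfloor b/2\rfloor)$.

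We may assume that each $h$ contains the monomial $x^{a'}y^{b'}$. To arrange this, choose a point $(x_0,y_0)$ at which no $h$ vanishes and which shares no coordinate with any $P_i$. Replace $h$ by $x^{a'}y^{b'}h(x_0+1/x,\,y_0+1/y)$, whose coefficient of $x^{a'}y^{b'}$ is $h(x_0,y_0)$. Transform $f$ in the same way, using Taylor shifts and reversals. Near each $P_i$ this is a change of coordinates followed by multiplication by a nonvanishing function. The problem therefore keeps its form, with the same $k_i$.

Now let $f$ fit an $a\times b$ box. Expand $f/h$ in descending powers of $x$ and $y$, and let $q$ be the part in which both exponents are nonnegative. Then $f-hq$ fits the same box and is found by two multiplications. Since $f-hq=h\,(f/h-q)$, each of its monomials has $x$-degree less than $a'$ or $y$-degree less than $b'$. It is thus a sum of at most two polynomials that fit boxes of area $ab/2$.

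Represent $f$, up to negligible polynomials, as a sum with one term for each of the $1+\log_2m$ boxes of area $m$. While $m\ge4\ell$, the step above halves $m$ at cost $O(m\log^2m)$. Each node takes its parent's representation and halves until $m<4\ell$. A level of the tree costs $O(n\log^2n)$, and there are $O(\log n)$ levels. At leaf $i$ there remain $O(k_i^2\log n)$ coefficients, to which $\varphi_i$ is applied directly.
\end{proof}

\section{The two-variable resolvent}
\label{sec:resolvent}

\subsection{KLT coefficients as point values}

Assume~\eqref{eq:setting}, and define
\begin{equation}
\F=(x-\X)^{-1},\qquad \G=(y-\Hb)^{-1},\qquad \sv(x,y)=\V\G\F\vb .
\label{eq:s}
\end{equation}
Let $\chi(x)$ and $\psi(y)$ be the minimal polynomials of $\X$ and $\Hb$. Both have simple roots, and $\chi\F$ and $\psi\G$ are polynomial matrices. Hence $\chi\psi\,\sv$ is a vector of $r$ polynomials.

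We choose the eigenbasis of $\Hb$ as follows. For each eigenvalue $\lambda$, with orthogonal eigenprojection $\Pj$, take an orthonormal basis of the eigenspace that diagonalizes $\Pj\X\Pj$. Each basis vector $\wb$ then determines a point $(\xi,\lambda)$ by
\begin{equation}
\Hb\wb=\lambda\wb,\qquad \Pj\X\wb=\xi\wb .
\label{eq:basis}
\end{equation}

\begin{lemma}[Readout]
\label{lem:readout}
For $\wb$ as in~\eqref{eq:basis},
\begin{equation}
\wb\tr\vb=\lim_{x\to\xi}\ \lim_{y\to\lambda}\ \wb\tr\U\,\sv(x,y)\;+\sum_{k:\ \xi_k=\xi}w_kv_k .
\label{eq:readout}
\end{equation}
Consequently $\wb\tr\vb$ is obtained at cost $O(1)$ from $\vb$ and the Taylor coefficients of $\chi\psi\,\sv$ at $(\xi,\lambda)$ of total degree at most two.
\end{lemma}

\begin{proof}
Put $\zb=(\X-\xi)\wb$. Then $\Pj\zb=0$, and $\zb\tr(\Hb-\lambda)=\wb\tr(\X\Hb-\Hb\X)=\wb\tr\U\V$. As $y\to\lambda$, the matrix $(\Hb-\lambda)\G$ tends to $\Pj-\I$. The inner limit is therefore
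\[
-\zb\tr\F\vb=\sum_kw_kv_k\,\frac{\xi-\xi_k}{x-\xi_k},
\]
which gives~\eqref{eq:readout}. The sum in~\eqref{eq:readout} has at most one term. Since $\chi$ and $\psi$ have simple roots, each limit requires at most one derivative of $\chi\psi\,\sv$.
\end{proof}

\subsection{Relations}

A \emph{triple} $\tau=(\ga,\al,\be)$ consists of polynomial matrices with $r$, $N$ and $N$ columns and a common number of rows. Define
\begin{equation}
\partial\tau=\ga\V-\al(y-\Hb)-\be(x-\X),\qquad
\A(\tau)=\ga-\al\F\U,\qquad \B(\tau)=\ga+\be\G\U .
\label{eq:triple}
\end{equation}
These three operations commute with left multiplication by polynomial matrices. A \emph{relation} is a triple with $r$ rows and $\partial\tau=0$.

Triples arise by division. Let $\PP=\sum\PP_{ij}x^iy^j$ be a polynomial matrix with $N$ columns. From $x^iy^j-\Hb^j\X^i=x^i(y^j-\Hb^j)+\Hb^j(x^i-\X^i)$ we obtain
\begin{equation}
\PP=\sum_{i,j}\PP_{ij}\Hb^j\X^i+\al(y-\Hb)+\be(x-\X),
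\label{eq:division}
\end{equation}
where $\al$ and $\be$ have bidegree at most that of $\PP$, and $\be$ does not depend on $y$.

A relation separates the poles of $\sv$ in $x$ from its poles in $y$.

\begin{lemma}[Separation of poles]
\label{lem:separation}
Let $\Ph=\I-\V\G\F\U$. Then $\det\Ph=1$, and every relation satisfies
\begin{equation}
\B\,\sv=\al\F\vb+\be\G\vb,\qquad \A=\B\Ph .
\label{eq:separation}
\end{equation}
\end{lemma}

\begin{proof}
We have $(x-\X)(y-\Hb)-(y-\Hb)(x-\X)=\U\V$. Multiplying on the right by $\G\F$ gives
\[
\I-\U\V\G\F=(y-\Hb)(x-\X)\G\F .
\]
The right side has determinant one and the left side has determinant $\det\Ph$. The same identity gives $(x-\X)\G\F=\G-\G\U\V\G\F$. Multiplying $\partial\tau=0$ on the right by $\G\F$ now yields
\[
\B\,\V\G\F=\al\F+\be\G .
\]
Applied to $\vb$, this is the first claim. Applied to $\U$, it reads $\B(\I-\Ph)=\B-\A$, which is the second.
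\end{proof}

To a relation we attach its \emph{determinant} $g$ and its \emph{polar part} $\fb$:
\begin{equation}
g=\det\B,\qquad \fb(x,y)=\sum_k\frac{\al(\xi_k,y)\,\e_k\,v_k}{x-\xi_k}.
\label{eq:polar}
\end{equation}
The determinant is fixed, while the polar part is linear in the input. The difference $\al\F\vb-\fb$ is a polynomial. A polar part may have far more than $N$ coefficients. The next lemma shows that two polar parts nevertheless differ by only a small amount of data.

\begin{lemma}[Transition]
\label{lem:transition}
Let $\tau,\tau'$ be relations of bidegree at most $(a,b)$, and mark the quantities of $\tau'$ by primes. Then
\begin{equation}
g,\qquad \M=\B'\operatorname{adj}\B,\qquad \qb=g\,\fb'-\M\fb
\label{eq:transition}
\end{equation}
are polynomial, of bidegree at most $((r+1)a,(r+1)b)$.
\end{lemma}

\begin{proof}
A rational function that can be written with a denominator in $\mathbb C[x]$, and also with one in $\mathbb C[y]$, is a polynomial. The matrices $\A,\A'$ have denominator $\chi(x)$, and $\B,\B'$ have denominator $\psi(y)$. By Lemma~\ref{lem:separation}, $g=\det\A$ and $\M=\A'\operatorname{adj}\A$. Hence $g$ and $\M$ are polynomial.

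It follows that $\qb$ has denominator $\chi(x)$. Since $\M\B=g\B'$, we also have
\[
\qb=g\,(\fb'-\B'\sv)-\M(\fb-\B\sv),
\]
which has denominator $\psi(y)$ by~\eqref{eq:separation}. Thus $\qb$ is polynomial. Finally, the entries of $\B,\B',\fb,\fb'$ are $O(x^a)$ as $x\to\infty$ and $O(y^b)$ as $y\to\infty$. Each term in~\eqref{eq:transition} is a product of at most $r+1$ of them.
\end{proof}

\section{The generic algorithm}
\label{sec:generic}

Call $\R_N$ \emph{generic} if, for each $b=1,\dots,N$,
\begin{equation}
\text{the rows}\quad \e_0\tr\R_N^{\,j}\T_N^{\,i}\quad(0\le i<\lceil N/b\rceil,\ \ 0\le j<b)\quad\text{span }\mathbb R^N .
\label{eq:generic}
\end{equation}

\begin{theorem}[Generic sources]
\label{thm:generic}
The KLT of a generic $\R_N$ has an exact algorithm of cost $O(N\log^2N)$. The vectors $(r_0,\dots,r_{N-1})$ for which $\R_N$ is not generic form a proper algebraic subset of $\mathbb R^N$.
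\end{theorem}

\begin{proof}
Put $\sv_{k,l}=\V\Hb^l\X^k\vb$, so that $\sv=\sum_{k,l\ge0}\sv_{k,l}\,x^{-k-1}y^{-l-1}$. Let $1\le m<N$, $b=\lceil m/2\rceil$ and $a=\lceil N/b\rceil$. Since $\ub\tr$ is a row of $\V$, condition~\eqref{eq:generic} provides fixed $r\times r$ matrices $\Eb_{ij}$ with
\[
\V\Hb^m=\sum_{0\le i<a}\ \sum_{0\le j<b}\Eb_{ij}\V\Hb^j\X^i .
\]
Let $\ga=y^m\I-\sum\Eb_{ij}x^iy^j$. Applying~\eqref{eq:division} to $\ga\V$ gives a relation in which $\be$ has degree less than $a$ in $x$ and does not depend on $y$. The expansion of $\be\G\U$ contains only negative powers of $y$. We may thus define $\Eb_{ij}$ for $j<0$ so that
\[
\B=y^m\I-\sum_{0\le i<a}\ \sum_{-\infty<j<b}\Eb_{ij}x^iy^j .
\]
By~\eqref{eq:separation}, the expansion of $\B\sv$ has no monomial in which both exponents are negative. Hence, for all $k,l\ge0$,
\begin{equation}
\sv_{k,\,l+m}=\sum_{0\le i<a}\ \sum_{-l\le j<b}\Eb_{ij}\,\sv_{k+i,\,l+j}.
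\label{eq:recurrence}
\end{equation}
For $l<b$, the second indices on the right are at most $2b-2<m$. One two-dimensional convolution therefore turns the leading $(w+a)\times m$ array of the $\sv_{k,l}$ into the leading $w\times(m+b)$ array.

Start from $m=1$ and repeat until $m\ge N$, choosing the widths $w$ so that the last one is $1$. Each step multiplies $m$ by at least $3/2$ and reduces the width by $a\le3N/m$. The width needed at height $m$ is thus $O(N/m)$. There are $O(\log N)$ steps, each of cost $O(N\log N)$.

The first array consists of $\V\X^k\vb$ for $O(N)$ values of $k$, and is obtained by $r$ transposed multipoint evaluations. The last array contains
\[
\ub\tr\Hb^l\vb=\sum_{k}\lambda_k^{\,l}\,(\ub\tr\wb_k)(\wb_k\tr\vb),\qquad 0\le l<N,
\]
where $(\lambda_k,\wb_k)$ are the eigenpairs of $\Hb$. By~\eqref{eq:generic} with $b=N$, the $\lambda_k$ are distinct and all $\ub\tr\wb_k$ are nonzero. A transposed interpolation and a diagonal scaling give the KLT coefficients.

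For the last assertion, fix $b$ and let $a=\lceil N/b\rceil$. Failure of~\eqref{eq:generic} is the vanishing of a set of minors, so one example in which it holds is enough. Take $r_0=1$, $r_a=1/3$, and all other lags zero. Whenever $aj+i<N$, the last nonzero entry of $\e_0\tr\R_N^j\T_N^i$ is in position $aj+i$, so these rows span $\mathbb R^N$. The union of the exceptional sets over $b$ is again a proper algebraic set.
\end{proof}

\begin{corollary}[Cost independent of accuracy]
\label{cor:eps}
There is an absolute constant $c$ such that, for every $\R_N$ and every $\varepsilon>0$, some orthogonal matrix within operator-norm distance $\varepsilon$ of a KLT of $\R_N$ has an algorithm of cost at most $cN\log^2N$.
\end{corollary}

\begin{proof}
Choose generic covariances converging to $\R_N$. By compactness of the orthogonal group, a subsequence of their KLTs converges. The limit is a KLT of $\R_N$.
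\end{proof}

\begin{remark}[The exceptional set matters]
\label{rem:exceptional}
The AR(1) source is not generic when $N$ is large. Its generator differs from $\Y=(1-\rho)^2\I+\rho\T_N$ only in the two diagonal corners. The rows in~\eqref{eq:generic} therefore lie in the span of $\e_0\tr\Y^l$ and $\e_{N-1}\tr\Y^l$ with $-b<l<\lceil N/b\rceil$. For $b$ near $\sqrt N$, this span has dimension $O(\sqrt N)$. The middle arrays then lose almost all of the input, so an algorithm for every source must also consult the earlier arrays.
\end{remark}

\section{The general algorithm}
\label{sec:general}

We now assume only~\eqref{eq:setting}. The derivation has three steps. We construct relations of every shape whose determinants have no factors of high multiplicity (Lemma~\ref{lem:regular}). We then show that a chain of transitions allows a polar part to be sampled at any $O(N)$ points (Lemma~\ref{lem:sampling}). Finally, we recover the next transition from such samples (Lemma~\ref{lem:stage}).

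\subsection{Regular relations}

The first lemma is where symmetry of the two matrices is essential. Its proof combines a maximal-rank argument from the theory of locally linearly dependent operators~\cite{BresarSemrl} with a positivity argument familiar from moment matrices~\cite{LLR}.

\begin{lemma}[A squarefree B\'ezout identity]
\label{lem:bezout}
Let $(a+1)(b+1)>N$. There is a nonzero squarefree polynomial $D$ of bidegree at most $(a,b)$, divisible by no $x-\xi_k$, and a triple $\tau_D$ with $N$ rows and bidegree at most $(2a,2b)$, such that $\partial\tau_D=D\,\I$.
\end{lemma}

\begin{proof}
Let
\[
K=\{\wb\in\mathbb R^N:\ \V\Hb^j\X^i\wb=0\ \text{ for }0\le i\le2a,\ 0\le j\le2b\}.
\]
Any word with $i\le2a$ letters $\X$ and $j\le2b$ letters $\Hb$ sends $\wb\in K$ to $\Hb^j\X^i\wb$. This follows by induction on the length of the word, since $\X\Hb-\Hb\X=\U\V$ annihilates $\Hb^{j-1}\X^{i-1}\wb$. For a polynomial $p=\sum p_{ij}x^iy^j$ write $\widehat p=\sum p_{ij}\Hb^j\X^i$, and let $\mathcal P$ be the space of real polynomials of bidegree at most $(a,b)$. As $\X$ and $\Hb$ are symmetric,
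\begin{equation}
\widehat p\,\widehat q\,\wb=\widehat p^{\,\mathsf T}\widehat q\,\wb=\widehat{pq}\,\wb\qquad(p,q\in\mathcal P,\ \wb\in K).
\label{eq:commute}
\end{equation}

Choose $\wb_0\in K$ maximizing the dimension of $S=\{\widehat p\,\wb_0:p\in\mathcal P\}$. Since $\dim\mathcal P>N$, some nonzero $q\in\mathcal P$ has $\widehat q\,\wb_0=0$. We claim that $\widehat q$ annihilates all of $K$.

Let $\wb\in K$, and let the vectors $\widehat p_i\wb_0$ form a basis of $S$. Suppose $\widehat q\,\wb\notin S$. For small $\varepsilon\ne0$, the vectors $\widehat p_i(\wb_0+\varepsilon\wb)$ together with $\widehat q\,(\wb_0+\varepsilon\wb)=\varepsilon\widehat q\,\wb$ are then independent, contradicting maximality. Hence $\widehat q\,\wb=\widehat p\,\wb_0$ for some $p\in\mathcal P$, and~\eqref{eq:commute} gives
\[
\|\widehat q\,\wb\|^2=\wb\tr\widehat q^{\,\mathsf T}\widehat p\,\wb_0=\wb\tr\widehat p\,\widehat q\,\wb_0=0 .
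\]

Let $D\in\mathcal P$ be nonzero and of least total degree such that $\widehat D$ annihilates $K$. If $D=c^2d$ with $c,d$ real and $c$ nonconstant, then for $\wb\in K$,
\[
\|\widehat{cd}\,\wb\|^2=\wb\tr\widehat{c^2d^2}\,\wb=\wb\tr\widehat d\,\widehat D\wb=0,
\]
contradicting minimality. So $D$ is squarefree over $\mathbb R$, and therefore over $\mathbb C$. If $D=(x-\xi_k)d$, then $(\X-\xi_k)\widehat d\,\wb=0$, so $\widehat d\,\wb$ is a multiple of $\e_k$. But $\V\widehat d\,\wb=0$ and $\V\e_k\ne0$. Thus $\widehat d\,\wb=0$, again contradicting minimality.

Since $\widehat D$ vanishes on $K$, its rows are combinations of the rows that define $K$. That is, $\widehat D=\sum\Eb_{ij}\V\Hb^j\X^i$ with $N\times r$ matrices $\Eb_{ij}$, where $i\le2a$ and $j\le2b$. Put $\ga=\sum\Eb_{ij}x^iy^j$ and apply~\eqref{eq:division} to $\ga\V-D\I$. The constant remainder is zero, and the resulting triple is $\tau_D$.
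\end{proof}

Call a relation \emph{regular} if its determinant $g$ is nonzero, is divisible by no $x-\xi_k$, and has no irreducible factor of multiplicity greater than $r$.

\begin{lemma}[Existence of regular relations]
\label{lem:regular}
If $(a+1)(b+1)>N$, there is a regular relation of bidegree at most $(2a+2,2b+2)$.
\end{lemma}

\begin{proof}
We first treat one irreducible polynomial $c\in\mathbb C[x,y]$ at a time. Put $e=1$ if $c$ divides $D$, and $e=0$ otherwise. Since $D$ is squarefree, it has order exactly $e$ at all but finitely many points of the curve $c=0$.

Suppose this curve is not a line $y=\text{const}$. Choose such a point $P$ at which $\G$ has no pole, and let $\G_1$ be the Taylor polynomial of $\G$ of degree one there. For the triple $\sigma=(\I,\V\G_1,0)$, the matrix $\partial\sigma=\V(\G-\G_1)(y-\Hb)$ has order at least two at $P$. Set
\[
\tau=D\,\sigma-(\partial\sigma)\,\tau_D .
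\]
Then $\partial\tau=0$, the bidegree is as required, and $\B(\tau)=D\I-(\partial\sigma)\B(\tau_D)$. The second term has order at least two at $P$, so $\det\B(\tau)$ has order exactly $re$ there. This determinant is therefore nonzero and contains $c$ at most $re$ times. If the curve is a line $y=\text{const}$, choose $P$ where $\F$ has no pole. The same conclusion follows with $\sigma=(\I,0,\V\F_1)$ and $g=\det\A(\tau)$.

Now form the general relation of the stated bidegree. Each of its rows is a combination, with its own indeterminate coefficients $\theta$, of a basis of the one-row solutions of $\partial\tau=0$. Its determinant $g(x,y,\theta)$ is a nonzero polynomial of degree at most one in each indeterminate $\theta$. Its irreducible factors that involve $\theta$ are thus simple. A factor $c(x,y)$ free of $\theta$ divides every specialization. By the first part it has multiplicity at most $r$ and divides $D$, so it is not one of the $x-\xi_k$.

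Hence $g$ divides $h^r$ for a squarefree $h(x,y,\theta)$, and no $g(\xi_k,y,\theta)$ vanishes identically. In characteristic zero, both properties persist when $\theta$ is given values outside a proper algebraic set. Any such values give a regular relation.
\end{proof}

\subsection{The chain of transitions}

Let $L=\lceil\log_2N\rceil$, $a_t=2^{L-t}$ and $b_t=2^t$. For $t=0,\dots,L$, fix a regular relation $\tau_t$ of bidegree at most $(4a_t,4b_t)$. End the chain with
\[
\tau_{L+1}=(\psi\I,\ \psi\V\G,\ 0).
\]
This relation obeys the same degree bound and is regular, with determinant $\psi^r$. Its polar part is $\psi\,\sv$. Write $\B_t,g_t,\fb_t$ for the quantities of $\tau_t$, and put $\pb_t=\chi\fb_t$. Each $\pb_t$ is polynomial, and $\pb_{L+1}=\chi\psi\,\sv$ is the function needed in Lemma~\ref{lem:readout}.

With $\kappa=8(r+1)$, Lemma~\ref{lem:transition} gives
\begin{equation}
g_t\,\fb_{t+1}=\M_t\fb_t+\qb_t,\qquad t=0,\dots,L,
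\label{eq:chain}
\end{equation}
where $g_t$, $\M_t$ and $\qb_t$ have bidegree at most $(\kappa a_t,\kappa b_t)$. Each has $O(N)$ coefficients, and of the three only $\qb_t$ depends on the input. Since $\M_t/g_t=\B_{t+1}\B_t^{-1}$, unrolling~\eqref{eq:chain} yields
\begin{equation}
\pb_t=\B_t\B_0^{-1}\pb_0+\sum_{s<t}\frac{\chi}{g_s}\,\B_t\B_{s+1}^{-1}\,\qb_s .
\label{eq:unrolled}
\end{equation}
The algorithm stores $\pb_0$ and the $\qb_s$. It accesses the larger polynomials $\pb_t$ only through samples.

\begin{lemma}[Sampling]
\label{lem:sampling}
Let $0\le t\le L+1$, and let $j$ be a constant. Given $\pb_0,\qb_0,\dots,\qb_{t-1}$, the Taylor coefficients of $\pb_t$ of total degree at most $j$, at any fixed set of $O(N)$ points, can be computed at cost $O(N\log^4N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:transition}, the coefficient of $\qb_s$ in~\eqref{eq:unrolled} is a fixed polynomial matrix divided by $g_sg_{s+1}$. The coefficient of $\pb_0$ has denominator $g_0$ and is treated in the same way. These denominators may vanish at the sample points.

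At a sample point $P$, fix $j+1$ distinct lines through $P$ along which every $g_s$ has the same order as it has at $P$. Only finitely many directions are excluded. The Taylor coefficients of $\pb_t$ up to degree $j$ along these lines determine its bivariate coefficients up to total degree $j$. They are the sums of the corresponding Laurent coefficients of the terms of~\eqref{eq:unrolled}. Let $k_P$ be the order of $g_sg_{s+1}$ at $P$. Each required Laurent coefficient of the $s$-th term is then a fixed combination of Taylor coefficients of $\qb_s$ at $P$ of total degree at most $k_P+j$.

We claim that $\sum_P(k_P+j+1)^2=O(N)$. Let $h$ be the squarefree part of one of the determinants, of bidegree $(a,b)$ with $ab=O(N)$, and let $m_P$ be its order at $P$. We may assume $h$ is nonconstant. A generic directional derivative of $h$ is coprime to $h$ and has order at least $m_P-1$ at $P$. B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$ gives
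\[
\sum_Pm_P(m_P-1)\le2ab .
\]
Since $m_P^2\le2m_P(m_P-1)+1$, the sum of $m_P^2$ over the sample points is $O(N)$. By regularity, the determinant has order at most $rm_P$ at $P$. This proves the claim.

Each of the $O(\log N)$ terms thus takes $O(1)$ applications of Lemma~\ref{lem:jets} with $n=O(N)$.
\end{proof}

It remains to compute the $\qb_t$. Equation~\eqref{eq:chain} constrains $\qb_t$ in two ways. The absence of poles of $\fb_{t+1}$ along the curve $g_t=0$ determines it modulo $g_t$. The vanishing of $\fb_{t+1}$ at $x=\infty$ determines the rest. To use the second condition, let $\fb_t^\flat$ consist of the terms in $x^{-1},\dots,x^{-2\kappa a_t}$ of the expansion of $\fb_t$ at $x=\infty$. It has $O(N)$ coefficients.

\begin{lemma}[One stage]
\label{lem:stage}
Let $0\le t\le L$. From $\pb_0,\qb_0,\dots,\qb_{t-1}$ and $\fb_t^\flat$, one can compute $\qb_t$ and $\fb_{t+1}^\flat$ at cost $O(N\log^4N)$.
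\end{lemma}

\begin{proof}
We omit the index $t$ from $a,b,g,\M,\qb$.

\emph{Step 1: the remainder modulo $g$.} Suppose $a\ge b$. Otherwise exchange the roles of $x$ and $y$ in this step. Give $x$ weight $1$ and $y$ the integer weight $w=a/b$. Then $g$ and $\qb$ have weighted degree at most $2\kappa a$. Substitute $y=z+cx^w$, where $z$ has weight $w$. This preserves weighted degrees. For all but finitely many constants $c$, it makes $g$ a constant multiple of a monic polynomial in $x$, whose degree in $x$ equals its weighted degree. Division with respect to $x$ then gives
\begin{equation}
\qb=\widetilde\qb+g\,\hb,\qquad \deg_x\widetilde\qb<\deg_xg\quad\text{in the coordinates }(x,z),
\label{eq:remainder}
\end{equation}
with $\widetilde\qb$ and $\hb$ of weighted degree at most $2\kappa a$. Both therefore have bidegree at most $(2\kappa a,2\kappa b)$, in either system of coordinates.

Fix $2\kappa b+1$ distinct values $\eta$ such that, on the curve $z=\eta$, the zeros of $g$ have multiplicity at most $r$ and are not zeros of $\chi$. Regularity leaves only finitely many unsuitable values, because the squarefree part of $g$ has nonzero discriminant and the set $g=\chi=0$ is finite. The chosen curves contain $O(ab)=O(N)$ zeros of $g$ in total.

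At such a zero, of multiplicity $m\le r$, the function $\fb_{t+1}$ has no pole. By~\eqref{eq:chain} and~\eqref{eq:remainder}, the first $m$ Taylor coefficients of $\widetilde\qb$ along the curve $z=\eta$ equal those of $-\M\pb_t/\chi$. Lemma~\ref{lem:sampling} supplies all of them at cost $O(N\log^4N)$. Hermite interpolation in $x$ gives $\widetilde\qb$ on each curve, and interpolation in $z$ gives $\widetilde\qb$ itself. Returning to the coordinates $(x,y)$ takes one Taylor shift of degree $O(b)$ for each of the $O(a)$ weighted-homogeneous components. The interpolations and shifts cost $O(N\log^2N)$.

\emph{Step 2: the quotient.} By~\eqref{eq:chain} and~\eqref{eq:remainder},
\begin{equation}
\frac{\M\fb_t+\widetilde\qb}{g}=\fb_{t+1}-\hb .
\label{eq:quotient}
\end{equation}
Fix $2\kappa b+1$ values of $y$ at which $g$ is a nonzero polynomial in $x$. At each value, expand~\eqref{eq:quotient} in descending powers of $x$. The nonnegative powers give $-\hb$, and the negative powers give $\fb_{t+1}$.

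Since $\M/g=O(x^{\kappa a})$, replacing $\fb_t$ by $\fb_t^\flat$ changes the left side by $O(x^{-\kappa a-1})$. As $\kappa a=2\kappa a_{t+1}$, this affects neither $\hb$ nor $\fb_{t+1}^\flat$. Both are therefore found, at each value of $y$, by $O(1)$ products with fixed series of length $O(a)$. Both have degree at most $2\kappa b$ in $y$, so interpolation recovers them. One more product gives $\qb=\widetilde\qb+g\hb$. Including the evaluations of $\fb_t^\flat$ and $\widetilde\qb$ at the chosen values, this step costs $O(N\log^2N)$.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{theorem}[Commutators of bounded rank]
\label{thm:matrix}
Let $\X$ be a real diagonal matrix of order $N\ge2$ with distinct diagonal entries. Let $\Hb$ be real symmetric with $\operatorname{rank}(\X\Hb-\Hb\X)\le r_*$. Then some real orthogonal matrix whose rows are eigenvectors of $\Hb$ has an exact algorithm of cost $O(N\log^5N)$. The implied constant depends only on $r_*$.
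\end{theorem}

\begin{proof}
Condition~\eqref{eq:setting} holds with $r=r_*+1$. By~\eqref{eq:polar}, $\fb_0$ has degree at most four in $y$ and consists of $O(1)$ sums of $N$ simple fractions. Hence $\pb_0$ costs $O(N\log^2N)$, and multiplication by the series of $1/\chi$ gives $\fb_0^\flat$. Lemma~\ref{lem:stage}, applied for $t=0,\dots,L$, gives $\qb_0,\dots,\qb_L$ at total cost $O(N\log^5N)$. Lemma~\ref{lem:sampling} with $j=2$ then samples $\pb_{L+1}=\chi\psi\,\sv$ at the points $(\xi,\lambda)$ of~\eqref{eq:basis}. Lemma~\ref{lem:readout} converts these samples into the $N$ outputs.
\end{proof}

\begin{theorem}[All stationary sources]
\label{thm:main}
For every real wide-sense stationary source and every $N\ge2$, there is a KLT $\W_N$ such that $\W_N$ and $\W_N^{-1}$ have exact algorithms of cost $O(N\log^5N)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Apply the DCT-II, and then Theorem~\ref{thm:matrix} with $r_*=4$ to the pair of Section~\ref{sec:source}. Order the outputs by eigenvalue. The inverse is the transpose.
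\end{proof}

\begin{corollary}[Extensions]
\label{cor:extensions}
The following have exact algorithms of cost $O(N\log^5N)$:
\begin{enumerate}
\item[(i)] the matrix $\phi(\R_N)$, for any function $\phi$ defined on the spectrum of $\R_N$;
\item[(ii)] an orthogonal eigenvector matrix of any real symmetric Toeplitz-plus-Hankel matrix of order $N$;
\item[(iii)] a KLT of $N$ samples of any real stationary source with $d$ channels, where the implied constant depends on $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), write $\phi(\R_N)=\W_N\tr\operatorname{diag}(\phi(\lambda_k))\W_N$. For (ii), observe that Hankel matrices also satisfy~\eqref{eq:border}.

For (iii), order the samples by channel, so that the covariance is a $d\times d$ array of Toeplitz blocks. Put $\T^{(j)}=\T_N+j\,\e_0\e_0\tr$ for $j=0,\dots,d-1$. By~\eqref{eq:border}, the commutator of the covariance with $\bigoplus_j\T^{(j)}$ has rank at most $4d$.

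This direct sum has distinct eigenvalues. Indeed, rows $1,\dots,N-1$ of the eigenvalue equation of $\T^{(j)}$ do not depend on $j$ and determine the eigenvector up to scale. An eigenvalue shared by two blocks would thus have a common eigenvector. Row $0$ would force its first entry to vanish, and the recurrence would then force all entries to vanish.

The commutator of $\T_N$ and $\T^{(j)}$ has rank at most two. The DCT-II and Theorem~\ref{thm:matrix} therefore take channel $j$ to the eigenbasis of $\T^{(j)}$. One more application of Theorem~\ref{thm:matrix}, at order $dN$, gives the KLT.
\end{proof}

\section{Discussion and conclusions}
\label{sec:conclusions}

The factorization of~\cite{Reznik1} showed that the exact KLT can be fast even when its frequencies have no closed form. Theorem~\ref{thm:main} shows that the same is true without a finite-order model. Rational spectra give a covariance whose \emph{difference} from a matrix diagonalized by the DCT has bounded rank. Every stationary source gives a covariance whose \emph{commutator} with the DCT generator has bounded rank, and this weaker property is enough. It covers long-memory and bandlimited sources, as well as autoregressive sources whose order grows with the block length. By Corollary~\ref{cor:extensions}, symmetric whitening of a nonsingular covariance and projection onto a principal subspace have the same complexity.

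The results concern exact operation counts. The algorithms use interpolation and series division, whose constants can be very large, and we have proved no bound on rounding errors. Nor have we bounded the offline work. For low-order models at ordinary precision, the factorizations of~\cite{Reznik1,Thornton,Reznik3} remain the practical choice.

Three questions follow. The first is whether the $O(N\log^2N)$ bound holds exactly for every source, as Corollary~\ref{cor:eps} suggests. The second is whether an exact algorithm of nearly linear cost can be numerically stable for all stationary sources. The third concerns nonseparable two-dimensional fields, where the natural commutators have rank proportional to the side of the block and the present bounds do not apply.

\end{document}
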